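# On the Recovery of the Ability Distribution from Two Responses per Examinee in a Rasch Model with a Known Item Population

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which test designs identify an unrestricted ability distribution in the binary Rasch model, when the item difficulties are unobserved draws from a known distribution $H$. Suppose that the support of $H$ has a finite accumulation point and that $e^{\beta}$ or $e^{-\beta}$ is $H$-integrable, as for a normal distribution. We prove that identification holds if and only if the connected components of the design have unbounded size. It is therefore enough to give two items to each examinee and each item to at most two examinees. For this chain design, with abilities in a bounded interval and $H$ having a density bounded below on some interval, the minimax Wasserstein risk for $m$ examinees is of exact order $(\log m)^{-1/2}$. Dirichlet process and Polya tree posteriors attain it.

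**Keywords:** Bayesian identification, Rasch model, random items, linked designs, minimax rate, Dirichlet process, Polya tree

## 1 Introduction

In the Rasch model, examinee $i$ solves item $j$ with probability $\Psi(\theta_i-\beta_j)$, where $\Psi(t)=e^t/(1+e^t)$. In population surveys the target is the distribution $G$ of the abilities $\theta_i$. A fixed finite test determines only finitely many characteristics of $G$ (Cressie and Holland, 1983; Lindsay et al., 1991).

San Martín et al. (2008, 2011) recovered the whole of $G$ by taking the difficulties to be *iid* from a distribution $H$ and giving every examinee infinitely many items. For Poisson counts they needed only two probes, and they attributed the contrast to the finite support of a binary response. Other nonparametric identification results for binary items also let the test length grow (Douglas, 2001; Cui and Xu, 2026).

Once items are random, however, different examinees can receive different items, and infinitely many items can be used while every test stays short. This raises our question: *which allocations of random items to examinees identify $G$?* We study it when the item population $H$ is known and the individual difficulties are not. This describes, for instance, uncalibrated items produced by a well-studied item generator; see De Boeck (2008) on random item models.

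Two designs illustrate the issue. In the first, each group of a thousand examinees takes its own test of a thousand items. In the second, which we call the *chain*, examinee $i$ answers only items $i$ and $i+1$. We show that the first design never identifies $G$, and that the second does under mild conditions on $H$, which include the normal case. Under the same conditions we classify all designs. For bounded abilities and $H$ with a density bounded below on an interval, we also find the optimal rate of estimation on the chain.

The closest work on sparse designs is that of Diel et al. (2020) and Le Corff et al. (2018). They study likelihood and Bayesian estimators of the latent distribution in paired comparisons on graphs of bounded degree, including a path. Their bounds concern a Kullback–Leibler risk of the observed process, which does not by itself identify the latent distribution or control the distance to it. We solve that inverse problem for the Rasch chain. The main tool is an inequality between observationally equivalent models, which comes from a variational description of the Rasch probability.

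Section 2 fixes the terminology and Section 3 the model. Sections 4 and 5 treat identification and consistency, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 The Identification and Consistency Concepts

We use the terminology of San Martín et al. (2008). The parameter $G$ is *identified* if distinct values of $G$ give distinct laws to the data. Given a prior, it is *b-identified* if it is almost surely a measurable function of the sampling expectations of statistics.

*Bayesian consistency* holds if, for every integrable $h(G)$, the posterior expectation of $h(G)$ converges to $h(G)$ almost surely under the joint law of parameter and data. Section 5.2 proves a stronger property, which holds uniformly over the true value of $G$.

## 3 The Semiparametric Rasch Model on a Design

### 3.1 Structural Hypotheses

A *design* is a set $D\subset\mathbb N\times\mathbb N$ of examinee–item pairs. We view it as a bipartite graph and assume that every vertex has finite degree. The model is the following.

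**H1.** Given $G$, the abilities $\theta_i$ are *iid* with distribution $G$ on $\mathbb R$.

**H2.** The difficulties $\beta_j$ are *iid* with distribution $H$, independently of $G$ and the abilities.

**H3.** Given these quantities, the $Y_{ij}$, $(i,j)\in D$, are independent Bernoulli variables with means $\Psi(\theta_i-\beta_j)$.

Only the $Y_{ij}$ are observed. The conditions below are assumed only where stated. Every nondegenerate normal distribution satisfies all three.

**C1.** The support of $H$ has an accumulation point in $\mathbb R$.

**C2.** $\int e^{\beta}\,dH<\infty$ or $\int e^{-\beta}\,dH<\infty$.

**C3.** On some nondegenerate interval, $H$ dominates a positive multiple of Lebesgue measure.

We write $e_G(\beta)=\int\Psi(\theta-\beta)\,G(d\theta)$ for the success rate of an item of difficulty $\beta$.

### 3.2 The Chain

The chain is $D=\{(i,i),(i,i+1):i\ge1\}$, a one-sided infinite path. Code its responses as signs, $\sigma_{2i-1}=2Y_{ii}-1$ and $\sigma_{2i}=2Y_{i,i+1}-1$, and put

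$$q_{s,\ell}=\mathbb E(\sigma_s\sigma_{s+1}\cdots\sigma_{s+\ell-1}),\qquad s=1,2,\quad \ell\ge1 .$$

Runs of consecutive edges that are separated by an omitted edge share no vertex, so they are independent. Hence the array $q=(q_{s,\ell})$ and the law of the chain determine each other.

## 4 Identification of the Ability Distribution

### 4.1 Known Item Population

**Theorem 1.** *Let $H$ be known and satisfy C1 and C2. A design identifies $G$, among all probability distributions on $\mathbb R$, if and only if there is no finite bound on the sizes of its connected components.*

The essential case is the chain. Write $x=e^\theta$ and $y=e^\beta$, and define

$$\Lambda(G,H)=\iint\frac{xy}{x+y}\,dG\,dH .$$

**Proposition 1.** *Suppose that $(G,H)$ and $(G',H')$ give the same law to the chain, and that $\Lambda(G,H)$ and $\Lambda(G',H')$ are finite. Then*

$$\Lambda(G',H)+\Lambda(G,H')\le\Lambda(G,H)+\Lambda(G',H'),\tag{1}$$

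*and equality implies that $e_G=e_{G'}$ $H$-almost everywhere.*

When $H=H'$, equality in (1) is automatic, and identification follows. The proof (Appendix B) rests on three observations.

(1) The law of the chain determines the integral operator with kernel $\Psi=x/(x+y)$, up to isometries that preserve constants.

(2) The Rasch probability minimizes a quadratic loss. For every real $p$,

$$x(1-p)^2+yp^2=\frac{xy}{x+y}+(x+y)(p-\Psi)^2 .\tag{2}$$

This is the extremal property of the parallel sum (Anderson and Duffin, 1969).

(3) The isometries produce a kernel $p$ for the mixed pair $(G',H)$. One term of its loss is controlled by the first model, and the other term by the second.

Some condition on the support of $H$ is needed. If $H$ is a point mass, the chain reveals only two integrals of $G$.

### 4.2 Unknown Item Population

If $H$ is left unrestricted, the chain loses more than the origin of the scale.

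**Proposition 2.** *For every $H$, and every $G$ that is not a point mass, there is a pair $(G',H')$ that gives the same law to the chain and in which $G'$ is not a translate of $G$.*

The pair is constructed in Appendix D.

## 5 Bayesian Consistency

### 5.1 Arbitrary Priors

**Corollary 1.** *Let $H$ be known and satisfy C1 and C2, and reveal the responses in any fixed order. If the components of $D$ have unbounded size, then $G$ is b-identified and Bayesian consistency holds, for every prior. Otherwise both properties fail for some prior.*

### 5.2 The Optimal Rate on the Chain

Fix $L>0$. Let $\mathcal G_L$ be the set of distributions on $[-L,L]$, and let $W_1$ be the Wasserstein distance of order one. Let $\boldsymbol Y_{1:m}$ be the $2m$ responses of the first $m$ examinees of the chain.

Take $M>0$, and $G_0\in\mathcal G_L$ with a density bounded away from zero on $[-L,L]$. The prior $\Pi$ is either the Dirichlet process $DP(MG_0)$, or the Polya tree on the dyadic quantile partitions of $G_0$ with parameters $Ml^2$ at level $l$.

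**Theorem 2.** *Let $H$ be known and satisfy C3. There are constants $c,C>0$, depending only on $L$, $H$ and $\Pi$, such that for all $m\ge2$:*

*(i) every estimator $\widehat G$ based on $\boldsymbol Y_{1:m}$ satisfies*

$$\sup_{G^*\in\mathcal G_L}\mathbb E_{G^*}W_1(\widehat G,G^*)\ge\frac{c}{\sqrt{\log m}};$$

*(ii) the posterior distribution satisfies*

$$\sup_{G^*\in\mathcal G_L}\mathbb E_{G^*}\int W_1(G,G^*)\,\Pi(dG\mid\boldsymbol Y_{1:m})\le\frac{C}{\sqrt{\log m}} .$$

By convexity of $W_1$, the posterior mean attains the minimax rate. The proof (Appendix E) proceeds as follows.

(1) If two arrays $q$ agree for $\ell\le n$, all their entries agree to within $Ce^{-cn^2}$. So $m$ examinees effectively reveal about $\sqrt{\log m}$ characteristics of $G$, which gives (i).

(2) If two arrays agree to within $\varepsilon$, the isometries behind Proposition 1 exist approximately, with error $Ce^{-c\sqrt{\log(1/\varepsilon)}}$. Identity (2) transfers this error to $e_G-e_{G'}$.

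(3) Analytic continuation turns that bound into a bound on $W_1$, and a testing argument gives (ii).

**Remark 1.** If the difficulties $\beta_j$ were observed, risk $C/\log m$ would be attainable under the same assumptions (Appendix E.7). Knowing only the item population thus preserves identification but strictly slows estimation.

## 6 Concluding Remarks

Under C1 and C2, with $H$ known, what identification requires is that the linked groups of examinees and items be arbitrarily large. The tests themselves can have two items, as in the Poisson model.

This complements the theorem of San Martín et al. (2008), which needs infinitely long tests but allows $H$ to be unknown. We have not determined whether the chain identifies $G$ when $H$ is known only up to a parameter, such as a normal variance. Nor have we determined whether C2 can be removed from Theorem 1.

## Appendix

## A Notation and Two Lemmas

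All $L^2$ spaces are real. Let $u\in L^2(G)$ and $v\in L^2(H)$ be the constant functions $1$, and write $(f\otimes g)h=\langle g,h\rangle f$. Let $T,S:L^2(H)\to L^2(G)$ be the integral operators with kernels $\Psi$ and $1-\Psi$, and put $B=T-S$. Then

$$2T=u\otimes v+B,\qquad 2S=u\otimes v-B .$$

On $\mathcal E=L^2(G)\oplus L^2(H)$ define the compact self-adjoint operator $A(f,g)=(Bg,B^*f)$. The kernel of $B$ is the conditional mean of a sign, so integration along a path gives

$$q_{1,\ell}=\langle A^\ell v,u+v\rangle,\qquad q_{2,\ell}=\langle A^\ell u,u+v\rangle .\tag{3}$$

Since $A$ exchanges the two summands of $\mathcal E$, only one of $u,v$ on the right of each inner product contributes, according to the parity of $\ell$.

Primes refer to a second pair $(G',H')$. The letter $w$ ranges over $\{u,v\}$, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

**Lemma 1.** *Under C1, if $e_G=e_{G'}$ $H$-a.e., then $G=G'$.*

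*Proof.* The two functions are real analytic and agree on the support of $H$, so they agree everywhere. Now $1-e_G$ is the distribution function of $G$ convolved with the logistic law, whose characteristic function has no zeros. ∎

**Lemma 2.** *For every weakly continuous $F:\mathcal G_L\to\mathbb R^k$ there are $G,G'\in\mathcal G_L$ with $F(G)=F(G')$ and $W_1(G,G')\ge2L/(k+1)$.*

*Proof.* We use an argument from the theory of nonlinear widths (DeVore et al., 1989). Take the equally spaced grid of $k+2$ points from $-L$ to $L$. The signed measures $\nu$ on this grid with total mass $0$ and total variation $2$ form a sphere of dimension $k$. The map $\nu\mapsto F(\nu^+)-F(\nu^-)$ is odd and continuous, so it has a zero by the Borsuk–Ulam theorem. The probability measures $\nu^+$ and $\nu^-$ charge disjoint subsets of the grid. ∎

## B Proof of Proposition 1

The proof has three steps.

STEP 1: $A$ vanishes on the orthogonal complement of $\mathcal C=\overline{\operatorname{span}}\{A^\ell w:\ell\ge0,\ w=u,v\}$.

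STEP 2: There is a contraction $Z=U\oplus R:\mathcal E\to\mathcal E'$ with $Zw=w'$ and $ZA=A'Z$.

STEP 3: Such a contraction yields (1) and its equality case.

### B.1 Proof of Step 1

The identity $x(1-\Psi)=y\Psi=xy/(x+y)$ is a Lyapunov-type equation. Deducing cyclicity from such an equation is familiar in the theory of Hankel operators (see Megretskii et al., 1995). By Fubini's theorem,

$$\int xf\,(ST^*f)\,dG=\int y\,(T^*f)^2\,dH\ge0 .$$

Since $T^*f$ is bounded, this is valid for bounded $f$ when $\Lambda(G,H)<\infty$, and for all $f\in L^2(G)$ when $G\in\mathcal G_L$. Expanding $4ST^*$ gives

$$\int xf\,\big\{\langle f,u\rangle(u-Bv)+\langle f,Bv\rangle u-BB^*f\big\}\,dG\ge0 .\tag{4}$$

Write $\mathcal C=V_1\oplus V_2$, with $V_1\subset L^2(G)$ and $V_2\subset L^2(H)$. Both $\mathcal C$ and $\mathcal C^\perp$ are invariant under $A$.

Suppose that $B^*$ does not vanish on $V_1^\perp$. Then $BB^*$ has an eigenfunction $f\in V_1^\perp$ with eigenvalue $s>0$. This function is bounded and orthogonal to $u$ and $Bv$, so (4) gives $-s\int xf^2\,dG\ge0$, which is impossible.

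Hence $B^*$ vanishes on $V_1^\perp$, and the range of $B$ lies in $V_1$. As $BV_2^\perp\subset V_1^\perp$, it follows that $B$ vanishes on $V_2^\perp$. ∎

### B.2 Proof of Step 2

By (3), the families $(A^\ell w)$ and $(A'^\ell w')$ have the same inner products. So $A^\ell w\mapsto A'^\ell w'$ extends to an isometry $Z$ on $\mathcal C$. It respects the two summands and satisfies $ZA=A'Z$ there. Set $Z=0$ on $\mathcal C^\perp$. By Step 1 the relation holds on $\mathcal C^\perp$ as well. ∎

### B.3 Proof of Step 3

For later use, first let $Z=U\oplus R$ be any contraction. Then

$$\|Z^*w'-w\|^2\le2-2\langle w',Zw\rangle\le2\|Zw-w'\| .\tag{5}$$

Put $\Lambda_0(G,H)=\iint x(1-\Psi)^2\,dG\,dH$ and $\Lambda_1(G,H)=\iint y\Psi^2\,dG\,dH$. By (2), $\Lambda_0+\Lambda_1=\Lambda$.

Let $p\in L^2(G'\otimes H)$ be the kernel of $UT$. For $H$-almost every $\beta$ we have $p(\cdot,\beta)=U[\Psi(\cdot-\beta)]$, and therefore

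$$\iint yp^2\,dG'\,dH\le\Lambda_1(G,H).$$

The function $1-p$ is the kernel of $S'R+E$, where

$$2E=(u'-Uu)\otimes v+u'\otimes(v-R^*v')+B'R-UB .\tag{6}$$

The section at $\theta$ of the kernel of $S'R$ is $R^*[1-\Psi(\theta-\cdot)]$, so $\|x^{1/2}S'R\|_{HS}^2\le\Lambda_0(G',H')$. Integrating (2) against $G'\otimes H$ now gives

$$\Lambda(G',H)+\Delta\le\Lambda_1(G,H)+\Big(\Lambda_0(G',H')^{1/2}+\|x^{1/2}E\|_{HS}\Big)^2,\tag{7}$$

where $\Delta=\iint(x+y)(p-\Psi)^2\,dG'\,dH$. Moreover $\int p(\theta,\cdot)\,G'(d\theta)=T^*U^*u'$ and $e_G=T^*u$, so

$$\|e_G-e_{G'}\|_{L^2(H)}\le\|p-\Psi\|_{L^2(G'\otimes H)}+\|U^*u'-u\| .\tag{8}$$

For the contraction of Step 2, (5) gives $Z^*w'=w$, and (6) gives $E=0$. Thus

$$\Lambda(G',H)+\Delta\le\Lambda_1(G,H)+\Lambda_0(G',H').$$

The adjoint $Z^*$ has the properties of Step 2 with the two models exchanged, so also

$$\Lambda(G,H')\le\Lambda_1(G',H')+\Lambda_0(G,H).$$

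Adding these inequalities proves (1). Equality forces $\Delta=0$, and then (8) gives $e_G=e_{G'}$ $H$-a.e. ∎

## C Proofs of Theorem 1 and Corollary 1

**Necessity.** Components of bounded size fall into finitely many isomorphism types, and distinct components are independent. The law of the data therefore depends on finitely many weakly continuous functionals of $G$. Lemma 2 gives $G\ne G'$ with the same law. A prior giving mass $1/2$ to each violates both properties in Corollary 1.

**Sufficiency.** Replacing $(\theta,\beta,Y)$ by $(-\theta,-\beta,1-Y)$ if necessary, assume that $\int y\,dH<\infty$. Then $\Lambda(G,H)<\infty$ for every $G$. Let $G$ and $G'$ give the same law to the data. Bounded degrees and bounded path lengths together force bounded components, so one of the following cases occurs.

(a) *$D$ contains arbitrarily long paths.* Then $q=q'$. Proposition 1 with $H'=H$, followed by Lemma 1, gives $G=G'$.

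(b) *The degrees of the examinees are unbounded.* Put $d(\theta)=\int\Psi(\theta-\beta)\,dH$. An examinee solves $n$ specified items with probability $\int d^n\,dG$, so the law of $d(\theta)$ is determined. Since $d$ is known and strictly increasing, $G=G'$.

(c) *The degrees of the items are unbounded.* In the same way, $e_G(\beta)$ and $e_{G'}(\beta)$ have the same law under $H$. Both functions decrease, so for each rational $t$ the sets $\{e_G>t\}$ and $\{e_{G'}>t\}$ are nested and have equal measure. Thus $e_G=e_{G'}$ $H$-a.e., and Lemma 1 applies.

**Consistency.** In each case $G$ is determined by countably many expectations, each attached to a finite path or star. They define a continuous injection from the Polish space of distributions into $\mathbb R^{\mathbb N}$. Such an injection has Borel image and Borel inverse (Kechris, 1995, Section 15.A), which proves b-identification.

Each of (a)–(c) survives the deletion of finitely many vertices. Hence each path or star used has infinitely many vertex-disjoint copies in $D$. By the strong law of large numbers, the expectations are almost surely functions of the data, and so is $G$. Martingale convergence completes the proof. ∎

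## D Proof of Proposition 2

Jentzsch's theorem states that a compact integral operator on $L^2$ with a strictly positive kernel has a strictly positive eigenfunction with a positive eigenvalue (Schaefer, 1974, Theorem V.6.6). Applied to $S^*T$, it gives $\lambda>0$ and positive functions $\phi,\psi$ with

$$T\psi=\lambda\phi,\qquad S^*\phi=\lambda\psi .$$

The function $\phi$ is strictly increasing.

Let $\mathsf X$ and $\mathsf Y$ be multiplication by $x$ on $L^2(G)$ and by $y$ on $L^2(H)$. For $t\ge0$, the operators $\mathsf X_t=\mathsf X+t\,\phi\otimes\phi$ and $\mathsf Y_t=\mathsf Y+t\,\psi\otimes\psi$ are self-adjoint, positive and injective. On their domains,

$$\langle\mathsf X_tf,Sg\rangle=\langle f,T\mathsf Y_tg\rangle .\tag{9}$$

Indeed, this holds at $t=0$, and both sides increase by $t\lambda\langle f,\phi\rangle\langle\psi,g\rangle$.

Let $G_t$ and $H_t$ be the spectral measures of $\log\mathsf X_t$ at $u$ and of $\log\mathsf Y_t$ at $v$. Define isometries on $L^2(G_t)$ and $L^2(H_t)$ by $J_1h=h(\log\mathsf X_t)u$ and $J_2h=h(\log\mathsf Y_t)v$. Let $T_t$ be the operator $T$ of the pair $(G_t,H_t)$, and put $\widetilde T=J_1T_tJ_2^*$.

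The isometries and their adjoints intertwine the functional calculi. So (9) also holds with $\widetilde T$ and $u\otimes v-\widetilde T$ in place of $T$ and $S$. Let $F_n$ be the compression of $T-\widetilde T$ to the spectral subspaces of $\mathsf X_t$ and $\mathsf Y_t$ for $[1/n,n]$. Subtraction gives $\mathsf X_tF_n+F_n\mathsf Y_t=0$. Taking the Hilbert–Schmidt inner product with $F_n$ yields $(2/n)\|F_n\|_{HS}^2\le0$.

Hence $T=\widetilde T$. Since $J_1$ and $J_2$ preserve constants, (3) shows that $(G_t,H_t)$ has the same array $q$ as $(G,H)$.

Finally, for $z>0$ put $I_k=\int\phi^k\,z(x+z)^{-1}\,dG$. The resolvent formula for a rank-one perturbation gives

$$\int\frac z{x+z}\,dG_t=I_0-\frac{tI_1^2}{z+tI_2}.$$

Let $t\to\infty$ and then $z\to\infty$. The limit is $1-(\int\phi\,dG)^2/\int\phi^2\,dG$, which lies strictly between $0$ and $1$. If every $G_t$ were a translate of $G$, the shifts would converge in $[-\infty,\infty]$ along a subsequence, and this iterated limit would be $0$ or $1$. ∎

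## E Proof of Theorem 2

Throughout, $G,G'\in\mathcal G_L$ and $H'=H$. Positive constants $c,C$ depend only on $L$, $H$ and $\Pi$, and may change from line to line. We write $\|q-q'\|_1=\sum_{s,\ell}|q_{s,\ell}-q'_{s,\ell}|$. There are six steps.

STEP 1: For each $n\ge1$ there are polynomials $\pi_\ell$ of degree less than $n$ with

$$\sum_{\ell\ge0}\big(\|A^\ell-\pi_\ell(A)\|+\|A'^\ell-\pi_\ell(A')\|\big)\le Ce^{-cn^2}.\tag{10}$$

STEP 2: The lower bound (i) holds.

STEP 3: If $\|q-q'\|_1\le e^{-N^2}$ with $N\ge1$, there is a contraction $Z=U\oplus R$ for which $\|Zw-w'\|$ and $\|A'Z-ZA\|_{HS}$ are at most $Ce^{-cN}$.

STEP 4: Under the same assumption, $\|e_G-e_{G'}\|_{L^2(H)}\le Ce^{-cN}$.

STEP 5: Under the same assumption, $W_1(G,G')\le C/N$.

STEP 6: The upper bound (ii) holds.

### E.1 Proof of Step 1

The kernel of $B$ is $\tanh\{(\theta-\beta)/2\}$. Hence

$$\|A\|^2\le\int\tanh^2\{(L+|\beta|)/2\}\,dH<1 .$$

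For every $\beta$, the kernel is analytic and bounded by $1$ on the strip $|\operatorname{Im}\theta|\le\pi/2$. Its Chebyshev coefficients on $[-L,L]$ therefore decay geometrically, uniformly in $\beta$. So $B$ is within $Ce^{-cn}$ of an operator of rank at most $n$.

The nonzero eigenvalues of $A$ are the singular values of $B$, taken with both signs. It follows that the eigenvalues of $A$ and $A'$ can be listed together as $t_1,t_2,\dots$, with multiplicity and padded with zeros, so that

$$|t_i|\le\gamma^i\qquad\text{for some }\gamma=\gamma(L,H)<1 .\tag{11}$$

In particular, the trace norms of $A$ and $A'$ are at most $C$.

Let $\pi_\ell$ be the remainder of $t^\ell$ on division by $\omega(t)=\prod_{i\le n}(t-t_i)$. For $\ell<n$ there is no error. For $\ell\ge n$,

$$t^\ell-\pi_\ell(t)=\omega(t)\,h_{\ell-n}(t_1,\dots,t_n,t),$$

where $h_j$ is the complete homogeneous symmetric polynomial of degree $j$. At a point $t$ of either spectrum, either $\omega(t)=0$ or $|t|\le\gamma^{n+1}$. So the error is at most $2^n\gamma^{n(n+1)/2}h_{\ell-n}(\gamma,\dots,\gamma^{n+1})$. Since

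$$\sum_{j\ge0}h_j(\gamma,\dots,\gamma^{n+1})\le\prod_{i\ge1}(1-\gamma^i)^{-1}<\infty,$$

(10) follows. ∎

### E.2 Proof of Step 2

Let $\mathbb P_G$ be the law of $(\sigma_1,\dots,\sigma_{2m})$. We first show that

$$\sum_\sigma|\mathbb P_G(\sigma)-\mathbb P_{G'}(\sigma)|\le m\,\|q-q'\|_1 .\tag{12}$$

For $F\subset\{1,\dots,2m\}$ write $\sigma_F=\prod_{k\in F}\sigma_k$. The density of $\mathbb P_G$ with respect to the uniform law is $\sum_F\sigma_F\prod_Iq_I$. Here $I$ ranges over the maximal runs of $F$, and $q_I=\mathbb E_G\sigma_I$.

Telescope each difference $\prod q_I-\prod q'_I$, and collect terms according to the run $I=\{a,\dots,b\}$ being changed. The difference of the two densities becomes

$$\sum_I(q_I-q'_I)\,\sigma_I\,f_I\,f'_I ,$$

where $f_I$ is the density of $(\sigma_k)_{k\le a-2}$ under $G$, and $f'_I$ is that of $(\sigma_k)_{k\ge b+2}$ under $G'$. Each product $f_If'_I$ is nonnegative and integrates to $1$. Each type $(s,\ell)$ occurs for at most $m$ intervals $I$. This proves (12).

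By Lemma 2, choose $G,G'$ whose arrays agree for $\ell\le n$ and with $W_1(G,G')\ge2L/(2n+1)$. By (3) and (10), $\|q-q'\|_1\le Ce^{-cn^2}$. For $n=\lceil C\sqrt{\log m}\,\rceil$ with $C$ large, the right side of (12) is at most $1$. For any estimator, the sum of its risks at $G$ and $G'$ is then at least

$$W_1(G,G')\sum_\sigma\min\{\mathbb P_G(\sigma),\mathbb P_{G'}(\sigma)\}\ge\frac{L}{2n+1}. \qquad ∎$$

### E.3 Proof of Step 3

Put $\varepsilon=e^{-N^2}$. Define $\Phi:\ell^2(\{0,1,\dots\}\times\{u,v\})\to\mathcal E$ by sending the basis vector $(\ell,w)$ to $A^\ell w$, and define $\Phi'$ likewise. These operators are compact. If $\Sigma$ is the isometric shift in $\ell$, then $A\Phi=\Phi\Sigma$ and $A'\Phi'=\Phi'\Sigma$.

By (3), each row of the symmetric matrix $\Phi^*\Phi-\Phi'^*\Phi'$ has absolute sum at most $\varepsilon$. Hence

$$\|\Phi^*\Phi-\Phi'^*\Phi'\|\le\varepsilon .\tag{13}$$

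*A gap in the singular values.* By (10), $\Phi$ is within $Ce^{-cn^2}$ of an operator of rank at most $2n$. So at most $CN$ of its singular values exceed $\sqrt\varepsilon$. The interval $(\sqrt\varepsilon,1)$ has logarithmic length $N^2/2$. It therefore contains an interval $(\eta\alpha,\alpha)$ that is free of singular values, with $\eta\le e^{-cN}$. Note that $\varepsilon\le\eta^2\alpha^2$ and $\alpha\le1$.

Let $P$ and $Q$ project onto the spans of the left and right singular vectors with singular values at least $\alpha$. Write $P^\perp,Q^\perp$ for the complementary projections. The gap and (13) give

$$\|P^\perp\Phi\|\le\eta\alpha,\qquad\|\Phi'Q^\perp\|\le\sqrt2\,\eta\alpha .\tag{14}$$

*The operator $Z$.* Each $h$ in the range of $P$ is uniquely $\Phi\xi$ with $\xi=Q\xi$, and $\|\xi\|\le\|h\|/\alpha$. Put $Zh=\Phi'\xi$, and $Z=0$ on the kernel of $P$. Thus $Z\Phi=\Phi'Q$.

Split the basis vectors according to the summand of $\mathcal E$ into which parity sends them. Then $\Phi$ and $\Phi'$ are block diagonal, so $P=P_1\oplus P_2$ and $Z=U\oplus R$.

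From (13) and (14) we obtain $\|Z\|^2\le1+\eta^2$ and $\|Zw-w'\|\le\sqrt2\,\eta$. For $h=\Phi\xi$ as above,

$$(A'Z-ZA)h=\Phi'Q^\perp\Sigma\xi,\qquad P^\perp A^kh=P^\perp\Phi\Sigma^k\xi .$$

Consequently

$$\|(A'Z-ZA)P\|\le\sqrt2\,\eta,\qquad\|P^\perp A^kP\|\le\eta\quad(k=1,2).\tag{15}$$

*The discarded part of $A$ is small.* Let $s=\|B^*P_1^\perp\|^2$. If $s>0$, let $f$ be a unit eigenvector of $P_1^\perp BB^*P_1^\perp$ with eigenvalue $s$. By (15), $\|BB^*f-sf\|\le\eta$. By (14), both $|\langle f,u\rangle|$ and $|\langle f,Bv\rangle|$ are at most $\eta$. Inequality (4) then gives

$$se^{-L}\le s\int xf^2\,dG\le4e^L\eta .$$

Also $\|BP_2^\perp\|\le\|P_1^\perp B\|+\|P_1BP_2^\perp\|\le\sqrt s+\eta$. Hence $\|AP^\perp\|\le C\sqrt\eta$.

Since $ZP^\perp=0$, this bound and (15) give $\|A'Z-ZA\|\le C\sqrt\eta$. The trace norm of $A'Z-ZA$ is at most $C$ by (11), so its Hilbert–Schmidt norm is at most $C\eta^{1/4}$. Dividing $Z$ by $\sqrt{1+\eta^2}$ gives the required contraction. ∎

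### E.4 Proof of Step 4

By (5), $Z^*$ satisfies the conclusion of Step 3 with the two models exchanged and a smaller $c$. By (6), $\|x^{1/2}E\|_{HS}\le Ce^{-cN}$ in both directions. Every quantity $\Lambda,\Lambda_0,\Lambda_1$ is at most $e^L$.

Add (7) to its counterpart for $Z^*$. Because $H'=H$, the main terms cancel, leaving $\Delta\le Ce^{-cN}$. Since $x+y\ge e^{-L}$, the claim follows from (8). ∎

### E.5 Proof of Step 5

Let $\delta=\|e_G-e_{G'}\|_{L^2(H)}$. We prove that, for all $n\ge1$,

$$W_1(G,G')\le C/n+C^n\delta^c .\tag{16}$$

The claim follows from Step 4 on taking for $n$ a small multiple of $N$, rounded up.

Let $I$ be a compact interval as in C3. The function $e_G-e_{G'}$ is bounded by $1$ and $1$-Lipschitz, so its absolute value is at most $C\delta^{2/3}$ on $I$. Put

$$\varphi(z)=\int\frac{x}{x+z}\,d(G-G'),\qquad J=[-e^L,-e^{-L}],$$

so that $\varphi(e^\beta)=e_G(\beta)-e_{G'}(\beta)$. The function $\varphi$ is analytic and bounded by $C$ on the domain $\Omega=\{\operatorname{dist}(z,J)>e^{-L}/4\}$ of the Riemann sphere.

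In $\Omega\setminus e^I$, the harmonic measure of the segment $e^I$ is bounded below on the contour $\Gamma=\{\operatorname{dist}(z,J)=e^{-L}/2\}$. The maximum principle for $\log|\varphi|$ therefore gives $|\varphi|\le C\delta^c$ on $\Gamma$. For $k\ge1$,

$$\Big|\int x^k\,d(G-G')\Big|=\Big|\frac1{2\pi i}\oint_\Gamma(-z)^{k-1}\varphi(z)\,dz\Big|\le C^k\delta^c .$$

We pass from moments to $W_1$ as in Kong and Valiant (2017). Let $h$ be $1$-Lipschitz with $h(0)=0$. By Jackson's theorem, $h(\log x)$ is uniformly within $C/n$ of a polynomial of degree at most $n$ on $[e^{-L},e^L]$. This polynomial is bounded by $C$ there, so its coefficients are at most $C^n$. Integrating against $G-G'$ and taking the supremum over $h$ proves (16). ∎

### E.6 Proof of Step 6

We use the method of tests and prior mass (see Ghosal and van der Vaart, 2007). Since $W_1\le2L$, we may assume that $m$ is large.

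*Tests.* Let $b=\lceil\log^2m\rceil$. Divide the examinees into blocks of $b$, discarding one examinee after each block. The $\lfloor m/(b+1)\rfloor$ blocks are *iid*. For $\ell\le b$, let $\widehat q_{s,\ell}$ be the average over blocks of the corresponding product of signs. For $\ell>b$, set $\widehat q_{s,\ell}=0$.

Since $|q_{s,\ell}|\le\gamma^\ell$, Hoeffding's inequality gives, uniformly in $G$,

$$\mathbb P_G\big(\|\widehat q-q(G)\|_1>m^{-1/8}\big)\le4b\exp\Big(-\frac{\lfloor m/(b+1)\rfloor}{32\,b^2m^{1/4}}\Big)\le e^{-m^{0.7}}.\tag{17}$$

*Likelihood ratios.* Given the difficulties, examinee $i$ contributes a factor $\int r_i\,dG$ to the likelihood, where $r_i$ is a product of two logistic functions. Thus $|(\log r_i)'|\le2$, and $|r_i'|\le2e^{4L}\min r_i$ on $[-L,L]$. It follows that

$$\int r_i\,dG^*\le\{1+2e^{4L}W_1(G,G^*)\}\int r_i\,dG .$$

Multiplying over $i$ and integrating out the difficulties gives, for every $\sigma$,

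$$\mathbb P_G(\sigma)\ge e^{-CmW_1(G,G^*)}\,\mathbb P_{G^*}(\sigma).\tag{18}$$

*Prior mass.* Under either prior, the splitting proportions along the dyadic quantile partitions of $G_0$ are independent. At level $k$ they are $\mathrm{Beta}(a_k,a_k)$, with $a_k=M2^{-k}$ or $a_k=Mk^2$.

The $\mathrm{Beta}(a,a)$ density is at least $(a/4)\{t(1-t)\}^a$. Integrating over the middle third shows that a subinterval of $[0,1]$ of length $h$ has probability at least $(a/4)(h/3)^{2a+1}$.

Hence, with prior probability at least $\exp(-Cl^32^l)$, all proportions up to level $l$ are within $8^{-l}$ of those of $G^*$, which we define arbitrarily on null cells. On this event the masses of the level-$l$ cells differ in total by at most $l\,2^l8^{-l}\le2^{-l}$. These cells have length at most $C2^{-l}$, so $W_1(G,G^*)\le C2^{-l}$. Taking $2^l$ of order $m^{1/3}$ and using (18), we obtain

$$\int\mathbb P_G(\sigma)\,\Pi(dG)\ge e^{-Cm^{2/3}}\,\mathbb P_{G^*}(\sigma),\tag{19}$$

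uniformly in $\sigma$ and $G^*$.

*Conclusion.* Let $\mathcal F=\{G:\|q(G)-q(G^*)\|_1>2m^{-1/8}\}$, and let $\mathcal A$ be the event $\|\widehat q-q(G^*)\|_1\le m^{-1/8}$. By (17), $\mathbb P_G(\mathcal A)\le e^{-m^{0.7}}$ for $G\in\mathcal F$. By (19),

$$\mathbb E_{G^*}\Pi(\mathcal F\mid\boldsymbol Y_{1:m})\le\mathbb P_{G^*}(\mathcal A^c)+e^{Cm^{2/3}}\int_{\mathcal F}\mathbb P_G(\mathcal A)\,\Pi(dG)\le2e^{Cm^{2/3}-m^{0.7}} .$$

Outside $\mathcal F$, Step 5 gives $W_1(G,G^*)\le C/\sqrt{\log m}$. This proves (ii). ∎

### E.7 Proof of Remark 1

The pairs $(\beta_i,Y_{ii})$ are *iid* with regression function $e_{G^*}$. Let $\widehat G$ maximize

$$\frac2m\sum_{i\le m}Y_{ii}\,e_G(\beta_i)-\|e_G\|^2_{L^2(H)}$$

over $\mathcal G_L$, and let $\zeta(\theta)$ be the centered average of the variables $Y_{ii}\Psi(\theta-\beta_i)$. Comparing the criterion at $\widehat G$ and at $G^*$ gives

$$\|e_{\widehat G}-e_{G^*}\|_{L^2(H)}^2\le4\sup_{|\theta|\le L}|\zeta(\theta)|\le4|\zeta(0)|+4\int_{-L}^L|\zeta'(\theta)|\,d\theta .$$

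The right side has expectation at most $Cm^{-1/2}$. Now apply (16), with $n$ a small multiple of $\log m$. ∎
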